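# A SEPARATION OF LIST DECODING FROM CORRELATED AGREEMENT FOR REED–SOLOMON CODES OVER LARGE FIELDS OF FIXED CHARACTERISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large lists force correlated agreement to fail for Reed–Solomon codes. We show that the number of bad slopes can exceed any fixed power of the length even when all lists are bounded. For every rate $\rho\in(0,1)$ and every fixed characteristic we construct Reed–Solomon codes, of infinitely many lengths $n$ and over fields of size at least $n^n$, with two properties. At every fixed distance from capacity their list size is bounded independently of $n$. For every sufficiently large fixed $\tau$ they have a far pair with $\Omega(n^\tau)$ close slopes, at a constant distance $2^{-O(\tau)}$ from capacity. At suitable small rates, $\Omega(n^2)$ bad slopes occur already at agreement $\Omega(\rho^{2/3})$. A separation that stops short of capacity also holds on full additive subspaces, at small constant rates and over equally large fields. The results are asymptotic and make no claim about prime fields or the finite parameter box of the Proximity Prize.

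## 1. Introduction and main result

The Proximity Prize [PP26] and the survey of Arnon, Boneh and Fenzi [ABF26] pose two challenges for Reed–Solomon codes, one on list size and one on mutual correlated agreement (MCA). They are linked in one direction: a large list in dimension $k+1$ yields many slopes that violate plain correlated agreement (CA) in dimension $k$ [CS25, BCHKS25]. The large-field unsafe bounds in Chojecki's threshold picture come from this deep-point conversion [Cho26, Thm. 3.2]. In the other direction, his rider bound controls the bad slopes by $O(n)$ times a pair-list size at twice the radius [Cho26, Thm. 7.8], and the remaining CA band is then posed as a problem about lists [Cho26, Problem 8.5].

This raises the question whether lists are the only obstruction. Suppose a Reed–Solomon code has bounded lists at radius $\delta$ and somewhat beyond. Must its number of bad slopes at $\delta$ be $O(n)$, or at least bounded by a fixed power of $n$? We show that the answer is no, even if the lists are bounded all the way to capacity. Write $\mathrm{RS}[\mathbb F,D,k]$ for the evaluations on $D$ of the polynomials of degree less than $k$, and put $q=|\mathbb F|$.

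**Theorem 1.1.** *Let $\rho\in(0,1)$ and let $Q$ be a prime power with $(1-\rho)Q\ge 2^{24}$. For each large integer $\nu$ put*
$$n:=\lfloor 2^{-20}Q^{\nu-1}\rfloor,\qquad k:=\lceil\rho n\rceil,$$
*and let $\mathbb F\supseteq\mathbb F_Q$ be any finite field with $q\ge n^n$. There are domains $D\subseteq\mathbb F$ of size $n$, one for each $\nu$, such that the codes $C=\mathrm{RS}[\mathbb F,D,k]$ have both of the following properties.*

1. *For every $\eta>0$ there is a constant $L(Q,\eta)$ such that, for all large $\nu$, every $1\le k'\le n$ and every word on $D$, at most $L(Q,\eta)$ polynomials of degree less than $k'$ agree with the word on $k'+\eta n$ or more points.*

2. *Let $\tau\ge1$ be an integer with $\rho Q^{\tau+1}\ge2^{21}$, and put $\eta_\tau:=\frac12(1-\rho)Q^{-\tau}$. For all large $\nu$ there is a pair $(f_1,f_2)$ with $\mathrm{dist}(f_2,C)\ge1-\rho-\eta_\tau/4$ such that $\mathrm{dist}(f_1+\gamma f_2,C)\le1-\rho-\eta_\tau$ for at least $Q^{-\tau^2}n^\tau$ slopes $\gamma$. In particular,*
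$$\varepsilon_{\rm mca}(C,\delta)\ge\varepsilon_{\rm ca}(C,\delta)\ge Q^{-\tau^2}\,\frac{n^\tau}{q}\qquad\text{for }\delta\in[1-\rho-\eta_\tau,\ 1-\rho-\eta_\tau/4).$$

For example, $Q=2^{25}$ covers the four challenge rates $\frac12,\frac14,\frac18,\frac1{16}$ and every $\tau\ge1$. Clause (1) includes dimension $k+1$, and it bounds pair lists by $L(Q,\eta)^2$. So no exponent $A$ makes $q\,\varepsilon_{\rm ca}(C,\delta)=O(n^A)$ a consequence of bounded lists below capacity, whatever the implied constant's dependence on the radii and list sizes.

At small rates the failure lies far from capacity in relative terms.

**Corollary 1.2** (small rates)**.** *Let $\tau\ge1$, let $Q\ge2^{25}$ be a prime power, and put $\rho:=2^{21}Q^{-\tau-1}$. The codes of Theorem 1.1 have bounded lists at every fixed agreement fraction above $\rho$. They have $\Omega(n^\tau)$ CA-bad slopes at an agreement fraction of at least $2^{-23}\rho^{\tau/(\tau+1)}$.*

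Gao, Cai, Xu and Kan [GCXK25] show that bounded lists at agreement $\alpha$ give proximity gaps with $O(n)$ exceptional slopes at agreements above $\alpha^{1/2}$. The case $\tau=2$ shows that this exponent $1/2$ cannot be raised beyond $2/3$, even for Reed–Solomon codes.

The construction rests on a difference of one power of $Q$. On an $\mathbb F_Q$-subspace, subspace polynomials give large lists with agreement $Q$ times the degree, and they give many bad slopes with agreement $Q^2$ times the degree. Keeping a fraction of the points strictly between $Q^{-2}$ and $Q^{-1}$ destroys those lists and preserves the slopes (Section 3).

The main work, in Section 4, is to show that no other large list survives. The density of the puncturing is fixed before the gap $\eta$, so the known union bounds for random puncturings do not apply. We first treat one agreement pattern at a time (Proposition 4.5). We then reduce the worst case to that one by contracting a generic space along a random subspace (Theorem 4.7). Section 6 gives a separation on unpunctured subspaces.

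The closest earlier result is the $n^\tau$ counterexample of Ben-Sasson, Carmon, Haböck, Kopparty and Saraf [BCHKS25] in characteristic two. Our bad line is a punctured and padded form of that subspace-polynomial construction, which goes back to [BKR10, BGKS20]. Their fields are much smaller than ours, but full subspaces have unbounded lists at a constant distance from capacity. The prime-field counterexample of [KKH26] also comes with large lists, and the lower bounds of [GYXK26] start from them. Superpolynomial lists in small characteristic appear in [AGG26, Zhu26]. On the positive side, random Reed–Solomon codes have both bounded lists [BGM23, GZ23, AGL24] and $O(n)$ bad slopes [GG25] up to capacity. Over prime fields every domain has polynomial bounds for both quantities, with exponents depending on the gap [BCPZZ26, Jer26].

Several tools in Section 4 are borrowed. Exposing random evaluation points one at a time follows [GZ23, AGL24, LMS25]. The module of solutions, with rank loss controlled by zeros of minors, is also central to [YZ26]. Lemma 4.6 is a form of the dense model theorem [GT08, RTTV08], proved by the boosting argument of [TTV09].

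## 2. Definitions

Distances are relative Hamming distances. A slope $\gamma$ is *$\delta$-CA-bad* for $(f_1,f_2)$ if $\mathrm{dist}(f_1+\gamma f_2,C)\le\delta$ although no pair of codewords agrees with $(f_1,f_2)$ on $(1-\delta)n$ common coordinates. The largest number of such slopes, over all pairs, is $q\,\varepsilon_{\rm ca}(C,\delta)$. About the mutual error we need only $\varepsilon_{\rm mca}\ge\varepsilon_{\rm ca}$ [Cho26, Lemma 2.2].

We write $\Lambda_S:=\prod_{x\in S}(X-x)$ and $y_+:=\max(y,0)$. We often use that the corank of a nonsingular square polynomial matrix at a point is at most the order of vanishing of its determinant there. The prime power $Q$ is fixed throughout, and
$$\theta:=2^{-20}/Q .$$

### 2.1. Patterns

A *pattern* of width $L\ge2$ on a finite subset $Y$ of a field $K$ is a tuple $\mathcal S=(S_1,\dots,S_L)$ of subsets of $Y$. The *label* of a point is $e(x):=\{i:x\in S_i\}$. A *subpattern* keeps some of the sets, and $\mathcal S\cap Z:=(S_i\cap Z)_i$.

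A *solution* is a vector $c\in K[X]^L$ with $c_i(x)=c_{i'}(x)$ whenever $x\in S_i\cap S_{i'}$. Its degree is the largest degree of an entry, and it is *trivial* if all entries are equal. Let $\mathrm{md}(\mathcal S)$ be the least degree of a nontrivial solution. This does not change when $K$ is extended. A list with agreement sets $S_i$ is the same thing as a solution with pairwise distinct entries.

**Lemma 2.1** (specialization)**.** *Let $Y$ be a set of $n$ linear forms in indeterminates over $\mathbb F_Q$, viewed inside the rational function field $K$.*

1. *A substitution for the indeterminates that is injective on $Y$ cannot increase $\mathrm{md}$ of a pattern on $Y$.*
2. *Let $\mathcal P$ be a set of at most $4^n$ nonzero polynomials of degree at most $n^3$ in the indeterminates. If $n$ is large, $\mathbb F\supseteq\mathbb F_Q$ and $q\ge n^n$, some substitution in $\mathbb F$ is injective on $Y$, keeps every member of $\mathcal P$ nonzero, and has the following property. For $L\le\frac12\log_2n$ and $k'\le n$, a pattern of width $L$ that has a solution of degree less than $k'$ with distinct entries over $\mathbb F$ also has one over $K$.*

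*Proof.* The solutions of degree less than $k'$ form the kernel of a matrix whose entries are $0$ or $\pm x^s$, with $x\in Y$ and $s<k'$. The trivial ones always have dimension $k'$, and substitution cannot increase rank. This gives (1).

For (2), there are at most $2n^{n/2+1}$ such matrices. Choose a largest nonzero minor of each; its degree is at most $n^3$. Multiply these minors, the members of $\mathcal P$, and the differences of distinct points of $Y$. The product has degree less than $n^n$, so some substitution in $\mathbb F$ keeps it nonzero. The solution spaces then have the same dimension over $K$ and over $\mathbb F$. The subspace $\{c_i=c_{i'}\}$ has no larger dimension over $K$ than over $\mathbb F$. So if all these subspaces are proper over $\mathbb F$, they are proper over the infinite field $K$, and some solution avoids all of them. □

A sequence of patterns of fixed width, on sets $W$ of size $N\to\infty$, is *asymptotically symmetric of density $\alpha$* if each ratio $|\bigcap_{i\in I}S_i|/N$ tends to a limit depending only on $|I|$, equal to $\alpha$ when $|I|=1$. By inclusion–exclusion, this says that the law of the label of a random point converges to a permutation-invariant law.

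For a set $J$ of $j$ indices and a uniformly random $i\in J$, put
$$p(x):=\Pr_i[x\in S_i],\qquad \mathrm{Cov}(x,y):=\Pr_i[x,y\in S_i]-p(x)p(y).\tag{1}$$

**Lemma 2.2** (symmetric patterns)**.**

1. *If the widths of a sequence of patterns tend to infinity, then for every $L$ some subsequence has asymptotically symmetric subpatterns of width $L$.*
2. *In an asymptotically symmetric sequence, let $|J|=j\ge2$. For large $N$ we have $\sum_{x,y}|\mathrm{Cov}(x,y)|\le2j^{-1/2}N^2$, and every $S_i$ has at most $N/j$ points with $p(x)=0$.*

*Proof.* For (1), colour each index set $I$ of size at most $L$ by $|\bigcap_IS_i|/N$, rounded to a precision that tends to zero slowly. Apply Ramsey's theorem for each size, and pass to a convergent subsequence.

For (2), put $u_i:=1_{S_i}-p$ for $i\in J$, and use the normalized inner product on $W$. Then $\mathbb E_{x,y}\mathrm{Cov}(x,y)^2=\mathbb E_{i,i'}\langle u_i,u_{i'}\rangle^2$. The off-diagonal inner products have a common limit, and $\sum_Ju_i=0$, so this limit has absolute value at most $1/(j-1)$. The mean square is therefore at most $1/(j-1)+o(1)$, and Cauchy–Schwarz gives the first bound. For $i\notin J$, the $j+1$ events $e(x)\cap(J\cup\{i\})=\{i'\}$ are disjoint and asymptotically equally likely. This gives the second bound, which is trivial for $i\in J$. □

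### 2.2. Generic spaces

A *generic space* is the $\mathbb F_Q$-span $W$ of $\nu$ algebraically independent elements. We put $N:=Q^\nu$ and $K:=\mathbb F_Q(W)$. Every basis of $W$ is algebraically independent, so linear bijections between generic spaces extend to field isomorphisms. Translations are changes of the variable $X$. Hence $\mathrm{md}$ is invariant under affine bijections of generic spaces, and it is defined for patterns on an abstract space $\mathbb F_Q^\nu$.

Let $W=U\oplus U'$, let $T$ be a new indeterminate, and let $s\ge1$. The map
$$x+a\longmapsto T^sx+a\qquad(x\in U,\ a\in U')$$
extends to a field embedding $K\to K(T)$, which we call the *contraction along $U$* of order $s$. The order is $1$ unless stated otherwise. Let $\mathcal O\subset K(T)$ be the local ring at $T=0$. The valuation $\mathrm{val}$ of a polynomial or vector over $K(T)$ is the least order in $T$ of its coefficients, and a bar denotes reduction modulo $T$. After contraction, all points of the coset $a+U$ reduce to $a$. Passing from order $1$ to order $s$ multiplies all valuations by $s$.

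### 2.3. Uniform sets

For a real function $\varphi$ on $W$, the Gowers norm is defined by
$$\|\varphi\|_{U^s}^{2^s}:=\mathbb E_{x,h_1,\dots,h_s}\prod_{I\subseteq[s]}\varphi\Big(x+\sum_{l\in I}h_l\Big).$$
Repeated Cauchy–Schwarz gives the standard inequality
$$\Big|\mathbb E_{h_1,\dots,h_s}\,\varphi(h_1+\dots+h_s)\prod_{l=1}^s a_l(h_1,\dots,h_s)\Big|\le\|\varphi\|_{U^s}\tag{2}$$
whenever $|a_l|\le1$ and $a_l$ does not depend on $h_l$.

We fix, once and for all, subsets $D^\circ$ of the generic spaces $W$ of dimension $\nu\to\infty$ such that
$$|D^\circ|=n=\lfloor\theta N\rfloor,\qquad \|1_{D^\circ}-\theta\|_{U^s}\to0\quad\text{for every fixed }s.\tag{3}$$
Such sets exist. If each point is kept independently with probability $\theta$, the expected $2^s$-th power of the norm is at most $4^s/N$, since only cubes with a repeated vertex contribute. This is summable in $\nu$, so almost surely all the norms tend to zero. Changing $o(N)$ points then makes the size exact.

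## 3. The unsafe side

Let $\rho,k,\tau$ be as in Theorem 1.1. Choose $D_0\subseteq D^\circ$ of size $n-k$, and let $G$ be a set of $k$ new indeterminates. Our domain, before specialization to $\mathbb F$, is
$$D^{\rm gen}:=D_0\cup G .$$
It does not depend on $\tau$. Let $\ell_1,\ell_2$ be $\mathbb F_Q$-linear maps on $W\oplus\mathrm{span}_{\mathbb F_Q}G$ whose values on a basis are further independent indeterminates.

Put $d:=Q^{\nu-\tau-2}$. The hypotheses of Theorem 1.1 give
$$\frac dn=(1+o(1))\,2^{20}Q^{-\tau-1}\le(1+o(1))\min\Big(\frac\rho2,\frac{\eta_\tau}8\Big).\tag{4}$$
So we may choose $E\subseteq G$ of size $k-1-d$ and define
$$f_1:=\Lambda_E\,\ell_1,\qquad f_2:=\Lambda_E\,\ell_2\qquad\text{on }D^{\rm gen}.$$

For each subspace $V\subseteq W$ of codimension $\tau$ fix a basis. For a linear map $\ell$, let $\Phi_V(\ell)$ be the determinant of the square matrix with rows $(v,v^Q,v^{Q^2},\dots,v^d,\ell(v))$, where $v$ runs over that basis.

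**Lemma 3.1** (subspace slopes)**.** *The polynomials $\Phi_V(\ell_2)$ and*
$$\Phi_V(\ell_1)\Phi_{V'}(\ell_2)-\Phi_{V'}(\ell_1)\Phi_V(\ell_2)\qquad(V\ne V')$$
*are nonzero. After any substitution that is injective on $W$ and keeps them nonzero, the slopes $\gamma_V:=-\Phi_V(\ell_1)/\Phi_V(\ell_2)$ are distinct, and there are at least $Q^{-\tau^2}N^\tau$ of them. On each coset of $V$, the map $\ell_1+\gamma_V\ell_2$ equals a polynomial of degree at most $d$.*

*Proof.* A nonzero polynomial of degree at most $d$ cannot vanish on $V$, so the columns other than the last are independent. Thus $\Phi_V(\ell)=0$ exactly when $\ell|_V$ is a linear combination of $X,X^Q,\dots,X^d$. An $\mathbb F_Q$-valued functional $\ell$ that is nonzero on $V$ has $Qd>d$ zeros there, so $\Phi_V(\ell)\neq0$.

Now specialize $\ell_2$ to such a functional, and $\ell_1$ to a functional that vanishes on $V$ but not on $V'$. Both polynomials in the statement become nonzero, which proves the first assertion and the distinctness of the slopes. There are at least $Q^{\tau(\nu-\tau)}$ subspaces $V$. Finally $\Phi_V(\ell_1+\gamma_V\ell_2)=0$, and by additivity, passing from $V$ to a coset changes the polynomial only by a constant. □

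Puncturing leaves too few agreement points for the farness of $f_2$ to follow from a degree count, so we use the uniformity of $D^\circ$.

**Lemma 3.2** (the direction is far)**.** *For fixed $\tau$ and large $\nu$, no polynomial of degree less than $k$ agrees with $f_2$ on more than $k+d$ points of $D^{\rm gen}$.*

*Proof.* Suppose there is agreement on a set $S$ with $|S|=k+t$ and $t>d$. Put $S':=S\setminus E$ and $E':=E\setminus S$, so that $|S'|=d+1+t+|E'|$. Dividing by $\Lambda_{E\cap S}$, we see that $\Lambda_{E'}\ell_2$ agrees on $S'$ with a polynomial of degree at most $d+|E'|$. By the Reed–Solomon parity checks,
$$\sum_{x\in S'}\frac{x^s\Lambda_{E'}(x)\ell_2(x)}{\Lambda_{S'}'(x)}=0\qquad(0\le s<t).$$
The indeterminates in $E'$ occur here only through the coefficients of $\Lambda_{E'}$. These are linearly independent over the field generated by all the other indeterminates. Hence the same sums without the factor $\Lambda_{E'}$ vanish for $0\le s<t+|E'|$, which says that $\ell_2|_{S'}$ has degree at most $d$.

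Since $\ell_2$ is generic, every $\mathbb F_Q$-valued linear functional has degree at most $d$ on $S'$. The coordinate functional of a point of $G\cap S'$ would be nonzero with $|S'|-1>d$ zeros. Therefore $S'\subseteq D_0$.

Take distinct $x,y\in S'$ and put $U:=\mathbb F_Q(x-y)$. We claim that $S'$ meets at most $d$ cosets of $U$. Otherwise choose $d+1$ of its points in distinct cosets, and a functional $\ell$ with $\ell(x)\ne\ell(y)$. After contraction along $U$, Lagrange interpolation at these points shows that the polynomial representing $\ell$ lies in $\mathcal O[X]$. Its values at $x$ and $y$ are then congruent modulo $T$. But they are distinct elements of $\mathbb F_Q$, which proves the claim.

Let $\mathcal A$ be the set of nonzero scalar multiples of differences of distinct points of $S'$. By the claim and Cauchy–Schwarz, each of its $|\mathcal A|/(Q-1)$ directions is realized by at least $|S'|^2/d-|S'|\ge|S'|$ ordered pairs of points of $S'$. So
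$$\#\{(x,h)\in S'\times\mathcal A:\ x+h\in D^\circ\}\ge|S'||\mathcal A|/Q .$$
By (2) with $s=2$ and (3), the left side is $\theta|S'||\mathcal A|+o(N^2)$. This is a contradiction, because $\theta<1/Q$ and $|S'|,|\mathcal A|\ge d=Q^{-\tau-2}N$. □

## 4. The safe side

We now bound all lists on $D^\circ$. In this section $W$ is a generic space, and $k$ denotes an arbitrary degree bound.

### 4.1. Two consequences of contraction

**Lemma 4.1** (degrees add over cosets)**.** *Let $\mathcal S$ be a pattern on $W=U\oplus U'$. For $a\in U'$ let $\mathcal S_a$ be the pattern on $U$ with sets $\{x\in U:a+x\in S_i\}$. Then $\mathrm{md}(\mathcal S)\ge\sum_{a\in U'}\mathrm{md}(\mathcal S_a)$.*

*Proof.* Let $c$ be a nontrivial solution. Subtracting its last entry from every entry, we may assume $c_L=0$. Contract along $U$ and scale $c$ to valuation $0$. Let $o_a$ be the order of vanishing of the nonzero vector $\bar c$ at $a$, so that $\sum_ao_a\le\deg c$.

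Write $c(a+TX)=\sum_lc^{(l)}T^lX^l$ with $c^{(l)}\in\mathcal O^L$. Since $\mathrm{val}\,c^{(o_a)}=0$, this vector has valuation $v\le o_a$. The reduction of $T^{-v}c(a+TX)$ is nonzero, has last entry zero, and has degree at most $v$. It solves $\mathcal S_a$, because the contraction sends $a+x$ to $a+Tx$. Thus $\mathrm{md}(\mathcal S_a)\le o_a$. □

The next lemma is where the factor $Q$ enters. For $w_i=(1,c_i)$ it says that a list with nearly independent agreement sets has agreement $O(Q)$ times its degree.

**Lemma 4.2** (collapsing configurations)**.** *Let $(S_i)_{i\in J}$ be a pattern on $W$, with $p$ and $\mathrm{Cov}$ as in (1). Let $B\subseteq W$ and $\beta:=\sum_{x\in B}p(x)$, and assume*
$$\beta\ge2^7,\qquad\sum_{x,y\in B}|\mathrm{Cov}(x,y)|\le2^{-12}\beta^2 .$$
*Let $2\le m\le j$. For $i\in J$ let $w_i\in K[X]^m$ and $d_i\in\mathbb R$ be such that:*

1. *for every $m$-subset $I\subseteq J$, the determinant $P_I:=\det(w_i)_{i\in I}$ is nonzero and has degree at most $\sum_{i\in I}d_i$;*
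2. *for every $x\in B$, the vectors $w_i(x)$ with $x\in S_i$ lie in a line through the origin.*

*Then $\beta\le2^{10}Q\,d_{\rm av}$, where $d_{\rm av}$ is the mean of the $d_i$.*

*Proof. Choice of a subspace.* Choose $f\geq 0$ with $Q^f\le\beta/2^7<Q^{f+1}$, and put $\lambda:=\beta/Q^f\ge2^7$. The *mass* of a set is the sum of $p$ over it. A random affine subspace $F$ of codimension $f$ contains a given point with probability $Q^{-f}$, and two given distinct points with probability at most $Q^{-2f}$. So the mass $\lambda_F$ of $B\cap F$ has mean $\lambda$ and variance at most $\lambda$. Also
$$\Gamma_F:=\sum_{x\ne y\in B\cap F}|\mathrm{Cov}(x,y)|$$
has mean at most $2^{-12}\lambda^2$. Call $F$ *good* if $\lambda_F\ge\lambda/2$ and $\Gamma_F\le2^{-10}\lambda^2$. It fails to be good with probability at most $4/\lambda+1/4<1/2$. Fix a subspace $U$ of codimension $f$ with at least $Q^f/2$ good cosets.

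If $F$ is good and $Y\subseteq B\cap F$ has mass at least $\lambda/6$, Chebyshev's inequality for $|S_i\cap Y|$ gives
$$\Pr_i[S_i\cap Y=\emptyset]\le6/\lambda+36\cdot2^{-10}<1/8.\tag{5}$$

*Choice of a reduction.* Contract along $U$. Among the distributions on $m$-subsets of $J$ that contain each index with probability $m/j$, let $\mu$ minimize $\mathbb E\,\mathrm{val}\,P_I$. Linear programming duality gives rational numbers $y_i$ with $\mathrm{val}\,P_I\ge\sum_{i\in I}y_i$ for all $I$, and with equality on the support of $\mu$. By raising the order of the contraction we may take the $y_i$ integral.

Replace $w_i$ by $T^{-y_i}w_i$, and multiply all the vectors by a common power of $T$ to put them in $\mathcal O[X]^m$. View them as the columns of a matrix. The minors indexed by the support of $\mu$ now have the least valuation among all maximal minors.

If that valuation is positive, the reduced matrix has rank less than $m$. Euclid's algorithm then gives elementary row operations over $K[X]$ that make some row divisible by $T$. Dividing this row by $T$ lowers the valuation of every maximal minor by one. After finitely many repetitions, $\bar P_I\ne0$ for all $I$ in the support of $\mu$. None of these operations affects (1) or (2).

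*Counting zeros.* Let $F$ be a good coset, reducing to the point $a$. Colour each $x\in B\cap F$ by a line of $K^m$ that contains all $\bar w_i(a)$ with $x\in S_i$. Such a line exists by (2).

If one colour class has mass at least $\lambda_F/3$, then by (5) at least $7/8$ of the vectors $\bar w_i(a)$ lie in that line. Otherwise the classes can be split into two groups, each of mass at least $\lambda_F/3$. By (5), at least $3/4$ of the sets $S_i$ meet both groups. The corresponding vectors lie in two different lines, so they are zero. In both cases there is a set $J_F$ of at least $3j/4$ indices whose vectors $\bar w_i(a)$ lie in one line.

For $I$ in the support of $\mu$, it follows that $\mathrm{ord}_a\bar P_I\ge|I\cap J_F|-1$. The right side has mean at least $3m/4-1\ge m/4$ under $\mu$. Summing over the good cosets,
$$m\,d_{\rm av}\ge\mathbb E_\mu\deg\bar P_I\ge\frac{Q^f}2\cdot\frac m4>\frac{m\beta}{2^{10}Q}.\qquad\square$$

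### 4.2. Puncturing one pattern at random

We need an elementary estimate. For integers $r\ge1$ and $b\ge0$, and for $p\in[0,1]$, put
$$\psi:=(1-p)\big(1-(1-p)^r\big),\qquad\phi:=\mathbb E\,(Y-1-b)_+,\qquad Y\sim\mathrm{Bin}(r+1,p).$$
Note that $\mathbb E(Y-1)_+=rp-\psi$.

**Lemma 4.3** (binomial surplus)**.**

1. *We have $\psi\le\min(1-p,rp)$. Moreover $\psi\ge(1-p)/3$ if $rp\ge\frac12$, and $\psi\ge rp/3$ if $rp<\frac12$.*
2. *Unless both $b=0$ and $rp<\frac12$, we have $b+2^{15}\phi\ge rp+\psi/2$.*

*Proof.* Clause (1) follows from $\max(1-e^{-rp},\,rp-(rp)^2/2)\le1-(1-p)^r\le rp$.

Clause (2) is immediate if $rp<\frac12$ and $b\ge1$, or if $b\ge rp+\psi/2$. So assume $rp\ge\frac12$ and $b<rp+\psi/2$. With $m:=r+1$, clause (1) gives $b+2\le m$ and $mp\ge\max(\frac12,b-\frac12)$.

We claim $\Pr[Y\ge b+2]\ge2^{-13}$. This is clear for $p=1$, so let $p<1$. A binomial median is at least $\lfloor mp\rfloor$ [KB80], so $\Pr[Y\ge b-1]\ge\frac12$. For $\max(0,b-1)\le l\le b+1$,
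$$\frac{\Pr[Y=l+1]}{\Pr[Y=l]}=\frac{mp}{l+1}\cdot\frac{m-l}{m-mp}\ge\frac16\cdot\frac25,$$
and hence $\Pr[Y\ge l+1]\ge\Pr[Y\ge l]/16$. At most three such steps prove the claim.

Thus $\phi\ge2^{-13}$. Since also $b+\phi\ge\mathbb E(Y-1)_+\ge rp-1$, we obtain $b+2^{15}\phi\ge rp+2$. □

Fix a pattern $\mathcal S$ on $W$. Call $Z\subseteq W$ *typical* if, for every label, the number of points of $Z$ with that label is within $N^{2/3}$ of $|Z|/N$ times the number in $W$.

For $k\ge1$ let $\Sigma$ be the $K$-space of solutions of $\mathcal S\cap Z$ of degree less than $k$. It contains the all-ones vector $\mathbf 1$. Let $R+1$ be its rank over $K(X)$. Let $b(x)$ be the rank of the evaluation map $\Sigma\to K^{e(x)}/K\mathbf 1$ at $x$. Thus $b(x)$ is the dimension lost when $x$ is added to $Z$, and $b=0$ on $Z$.

**Lemma 4.4** (a new point removes enough solutions)**.** *For every $\eta\in(0,1)$ there is an $L=L(Q,\eta)$ with the following property. In any asymptotically symmetric sequence of patterns of width $L$ and density $\alpha$ on generic spaces, for large $N$, if $Z$ is typical, $|Z|\le\theta N$ and $1\le k\le\alpha|Z|-\eta N$, then*
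$$\sum_{x\in W}b(x)\ge\alpha R\,(N-|Z|).$$

*Proof.* Put $m_0:=\lfloor2/\eta\rfloor$ and $L:=j^{m_0^2}$, where $j\ge m_0$ is a large constant chosen below. Write $\mathcal E$ for any error term $O(j^{-1/4}N)$ whose implied constant depends only on $Q$ and $\eta$. Terms $o(N)$ are absorbed into $\mathcal E$. Put $\sigma:=|Z|/N$. By typicality, the sum over $Z$ of a bounded function of the label is $\sigma$ times its sum over $W$, up to $o(N)$. We may assume $R\ge1$.

*Step 1: the rank is bounded.* Put $t:=\lceil\eta N/2\rceil$, so that $|S_i\cap Z|\ge k+t$ for all $i$. Combine $R+1$ elements of $\Sigma$, independent over $K(X)$, using coefficients of degree less than $t$. This gives a space of dimension $(R+1)t$ of solutions of degree less than $k+t$. Each is determined by the single word that its entries define on $Z\cap\bigcup_iS_i$. Hence $(R+1)t\le N$, and $R+1\le m_0$.

*Step 2: a subpattern in general position.* Let $M$ be the $K[X]$-module generated by $\Sigma$. The $L$ coordinates are nonzero linear forms on $M\otimes K(X)$. Let $m\in[1,R+1]$ be least such that some $m$-dimensional space of forms contains the forms of at least $j^{m^2}$ indices.

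Among these indices we can choose a set $J$ of size $j$ in which every $m$ forms are independent. For $m=1$ any choice works. For $m\ge2$ choose greedily. At each stage we must avoid at most $j^{m-1}$ spaces of dimension at most $m-1$, and each contains fewer than $j^{(m-1)^2}$ of the forms. Put $r:=m-1$, and define $p$ from $J$ as in (1).

The image of $M$ in $K[X]^J$ is free of rank $m$. It has a basis beginning with $\mathbf 1$, since any coordinate splits off $K[X]\mathbf 1$. Write this basis as the rows of a matrix with columns
$$v_i=(1,\mathbf c_i)\in K[X]^m\qquad(i\in J).$$
All the minors $\Delta_I:=\det(v_i)_{i\in I}$ with $|I|=m$ are nonzero. Let $H$ be their largest degree.

The kernel of $M\to K[X]^J$ is free of rank $R-r$. Choose a nonzero maximal minor $\Delta_0$ of a basis of this kernel, on a set $I_0$ of $R-r$ indices outside $J$. (If $R=r$, take $\Delta_0=1$.) This basis, together with lifts of the preceding one, is a basis of $M$, and its minor on $I_0\cup I$ is $\pm\Delta_0\Delta_I$. That minor divides the corresponding nonzero minor of $\mathbf 1$ and $R$ further independent elements of $\Sigma$. Therefore
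$$H+\deg\Delta_0\le Rk.\tag{6}$$

When $p(x)>0$, let $b'(x)+1$ be the rank of the vectors $v_i(x)$ with $i\in e(x)\cap J$. Otherwise put $b'(x):=0$. Then $b'=0$ on $Z$. The block triangular form of the basis gives
$$b(x)\ge b'(x)+|e(x)\cap I_0|-\mathrm{ord}_x\Delta_0\qquad\text{whenever }p(x)>0.$$
Sum this over the points of $W$ with $p>0$, and separately over those of $Z$. Lemma 2.2(2) controls the omitted points, and we get
$$\sum_Wb\ge\sum_Wb'+(R-r)\alpha N-\deg\Delta_0-\mathcal E,\qquad\deg\Delta_0\ge(R-r)\sigma\alpha N-\mathcal E.\tag{7}$$
By (6) and $k\le\sigma\alpha N$, the second inequality implies
$$H\le r\sigma\alpha N+\mathcal E.\tag{8}$$
It now suffices to prove
$$\sum_Wb'+H\ge r\alpha N-\mathcal E.\tag{9}$$
Indeed, (6), (7) and (9) give
$$\sum_Wb\ge R(\alpha N-k)-\mathcal E\ge\alpha R(1-\sigma)N+\eta N-\mathcal E,$$
and we choose $j$ so large that this final $\mathcal E$ is at most $\eta N$. Since (9) is trivial for $r=0$, assume $r\ge1$.

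*Step 3: zeros of the minors.* Let $\psi(x)$ and $\phi(x)$ be the quantities of Lemma 4.3 for $r$, $p(x)$ and $b'(x)$. Put $\Psi:=\sum_W\psi$. For every $m$-subset $I\subseteq J$,
$$\mathrm{ord}_x\Delta_I\ge\big(|I\cap e(x)|-1-b'(x)\big)_+ .$$
For uniform $I$, the law of $|I\cap e(x)|$ is within $m^2/j$ of $\mathrm{Bin}(m,p(x))$ in total variation. Averaging over $I$ and summing over $x$ gives $\sum_W\phi\le H+\mathcal E$. On $Z$ we have $\phi=rp-\psi$, so $\sum_Z\phi=\sigma(r\alpha N-\Psi)+o(N)$. Together with (8), this yields
$$H\ge r\sigma\alpha N-\sigma\Psi-\mathcal E,\qquad\sum_{W\setminus Z}\phi\le\sigma\Psi+\mathcal E.\tag{10}$$

*Step 4: the exceptional points.* Put
$$A:=\{x\in Z:rp(x)\ge\tfrac12\},\qquad B:=\{x\notin Z:rp(x)<\tfrac12,\ b'(x)=0\},\qquad\beta:=\sum_Bp .$$
Lemma 4.3(2) does not cover $B$, so we bound $\beta$ by Lemma 4.2. We first remove the zeros of the minors forced by $A$. Since $b'=0$ on $Z$, there is a vector $\mathbf g\in K[X]^r$ with $\mathbf g(x)=\mathbf c_i(x)$ for all $i\in J$ and $x\in A\cap S_i$. Define
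$$w_i:=\frac{(\Lambda_A,\ \mathbf c_i-\mathbf g)}{\Lambda_{A\cap S_i}}\in K[X]^m .$$
Then $\det(w_i)_{i\in I}=\Lambda_A\Delta_I/\prod_{i\in I}\Lambda_{A\cap S_i}$. So hypothesis (1) of Lemma 4.2 holds with $d_i:=(H+|A|)/m-|A\cap S_i|$. Hypothesis (2) holds because $B$ is disjoint from $A$ and $b'=0$ on $B$. By (8) and Lemma 4.3(1),
$$m\,d_{\rm av}=H+\sum_A(1-mp)\le\sum_A(1-p)+\sum_{Z\setminus A}rp+\mathcal E\le3\sigma\Psi+\mathcal E .$$
If $\beta\ge2^7j^{-1/4}N$, Lemma 2.2(2) supplies the remaining hypotheses of Lemma 4.2. Otherwise $r\beta$ is itself an error term. In either case
$$r\beta\le3\cdot2^{10}Q\sigma\Psi+\mathcal E.\tag{11}$$

*Step 5: summation.* Apply Lemma 4.3(2) outside $Z\cup B$, and use $rp+\psi/2\le2rp$ on $B$. This gives
$$\sum_Wb'\ge(1-\sigma)(r\alpha N+\Psi/2)-2^{15}\sum_{W\setminus Z}\phi-2r\beta-\mathcal E .$$
Inserting (10) and (11),
$$\sum_Wb'+H\ge r\alpha N+\Big(\tfrac12-\sigma\big(\tfrac32+2^{15}+6\cdot2^{10}Q\big)\Big)\Psi-\mathcal E .$$
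The coefficient of $\Psi$ is positive because $\sigma\le2^{-20}/Q$. This proves (9). □

The gain and all the losses in the last display are multiples of the same quantity $\Psi$. This is why one density $\theta$ serves for every gap $\eta$.

**Proposition 4.5** (random puncturing)**.** *Let $\eta$ and $L$ be as in Lemma 4.4. Take an asymptotically symmetric sequence of patterns $\mathcal S$ of width $L$ and density $\alpha$ on generic spaces, and let $Z$ contain each point independently with probability $\theta$. Then $\mathrm{md}(\mathcal S\cap Z)\ge(\theta\alpha-4\eta)N$ with probability $1-o(1)$.*

*Proof.* Assume $\theta\alpha>4\eta$. Order $W$ at random and let $Z_s$ consist of the first $s$ points. By Hoeffding's inequality for sampling without replacement, all the $Z_s$ are typical with probability $1-o(1)$. Put
$$s_1:=\lfloor(\theta-\eta)N\rfloor,\qquad k_1:=\lfloor\alpha s_1-2\eta N\rfloor .$$
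We can couple the sets so that $Z\supseteq Z_{s_1}$ with probability $1-o(1)$. So it suffices to show that $\mathrm{md}(\mathcal S\cap Z_{s_1})\ge k_1$ with probability $1-o(1)$.

Let $h_s(k)$ be the dimension of the solutions of $\mathcal S\cap Z_s$ of degree less than $k$, modulo the trivial ones. Solutions with independent coefficient vectors of $X^{k-1}$ are independent over $K(X)$. Hence $h_s(k)-h_s(k-1)\le R$, with $R$ as above for $Z_s$ and $k$.

Let $g_s(k)$ be the expectation of $h_s(k)$ times the indicator that $Z_0,\dots,Z_s$ are typical. The next point is uniform among those not yet chosen, so Lemma 4.4 gives
$$g_s(k)\le(1-\alpha)g_{s-1}(k)+\alpha g_{s-1}(k-1)\qquad\text{if }s\le s_1,\ \ 1\le k\le\alpha(s-1)-\eta N .$$

Unroll this inequality from $(s_1,k_1)$. It describes a walk in which $s$ falls by one at each step and $k$ falls by one with probability $\alpha$. Stop the walk when it leaves the displayed range. If it stops at $k=0$, the value of $g$ is zero. Otherwise the number of decrements of $k$ has fallen at least $\eta N-1$ below its mean. By Hoeffding's inequality and a union bound over the time, this has probability $e^{-\Omega(N)}$. Since $g\le LN$ throughout, $g_{s_1}(k_1)=o(1)$, and Markov's inequality finishes the proof. □

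### 4.3. From one pattern to all patterns

A pattern inside $D^\circ$ may be chosen with full knowledge of $D^\circ$. We show that on a small random affine subspace it nevertheless looks like a pattern that was chosen first and punctured afterwards.

**Lemma 4.6** (dense model)**.** *Fix $L$ and $u$. For each $\nu$ let $\mathcal S$ be a pattern of width $L$ with all $S_i\subseteq D^\circ$. There are probability distributions $g(x)=(g_e(x))_{e\subseteq[L]}$, for $x\in W$, such that the following two random functions on $\mathbb F_Q^u$ are at total variation distance $o(1)$. In both, $\iota:\mathbb F_Q^u\to W$ is a uniformly random affine map.*

1. *The value at $z$ is $e(\iota z)$ if $\iota z\in D^\circ$, and $\perp$ otherwise.*
2. *Given $\iota$, independently for each $z$, draw a label from $g(\iota z)$. Then replace it by $\perp$ with probability $1-\theta$, independently of everything else.*

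*Proof.* A *test* is a function $t(x)=\mathbb E_\lambda\prod_{z\ne0}a_z(x+\lambda z)$, where $\lambda:\mathbb F_Q^u\to W$ is a uniformly random linear map and the $a_z$ take values in $[0,1]$. For any fixed number of tests, uniformly in their choice,
$$\mathbb E\,(1_{D^\circ}-\theta)\,t_1\cdots t_s=o(1).\tag{12}$$
To see this, expand the product using independent maps $\lambda$. For each resulting factor $a_z(x+\lambda z)$ introduce a uniform $h\in W$. Add $h$ to $x$, and add to this factor's $\lambda$ a linear map that depends only on $h$ and sends $z$ to $-h$. These shifts preserve the distribution, and each factor becomes independent of its own $h$. Now apply (2) and (3).

Let $f_e$ be the indicator of the points of $D^\circ$ with label $e$. Fix $\epsilon>0$, and start with a constant function $g$ into the probability simplex. Suppose some test $t$ and label $e$ satisfy $|\mathbb E(f_e-1_{D^\circ}g_e)t|>\epsilon$. Add $\pm\epsilon t$ to $g_e$, using the sign of this correlation, and replace each $g(x)$ by the nearest point of the simplex. The potential
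$$\mathbb E\,1_{D^\circ}\sum_e(f_e-g_e)^2$$
starts at no more than $2$ and falls by at least $\epsilon^2$. So the process stops within $2/\epsilon^2$ steps.

The final $g_e$ is a continuous function of the tests used, and this function belongs to a finite family depending only on $\epsilon$ and $L$. By polynomial approximation and (12), $\mathbb E(1_{D^\circ}-\theta)g_et=o(1)$ uniformly over tests $t$. Letting $\epsilon\to0$ slowly, we obtain $\mathbb E(f_e-\theta g_e)t=o(1)$ uniformly.

The probability of a given outcome in (1) is the mean over $\iota$ of a product over $z$ of factors $f_e(\iota z)$ or $1-1_{D^\circ}(\iota z)$. Replace these one at a time by $\theta g_e(\iota z)$ or $1-\theta$. Each replacement changes the mean by a correlation with a test, which is $o(1)$. The result is the probability of the same outcome in (2). □

**Theorem 4.7** (uniform subsets of generic spaces)**.** *For every $\eta\in(0,1)$ there is an $L^*$ such that the following holds for all large $\nu$ and all $a$. Every pattern of width $L^*$ with $S_i\subseteq D^\circ$ and $|S_i|\ge a$ for all $i$ has a subpattern with $\mathrm{md}\ge a-\eta N$.*

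*Proof.* Take $L$ from Lemma 4.4, applied with $\eta/8$. If no $L^*$ works, there are counterexamples whose widths and dimensions $\nu$ tend to infinity. By Lemma 2.2(1), we may pass to asymptotically symmetric subpatterns $\mathcal S$ of width $L$ with $\mathrm{md}(\mathcal S)<a-\eta N$. The label of a random point of $D^\circ$ then has a permutation-invariant limiting law $\pi$. Let $\alpha$ be the probability under $\pi$ that the label contains a given index. Then $a\le(\theta\alpha+o(1))N$.

Let $u\to\infty$ so slowly that the conclusion of Lemma 4.6 still holds and $\nu-u\to\infty$. In experiment (2) of that lemma, the labels before erasure are pairwise independent, because the points $\iota z$ are. Their common law tends to $\pi$, as we see by comparing the two experiments at one point. By Chebyshev's inequality their empirical law tends to $\pi$ in probability.

Conditioning on these labels, Proposition 4.5 shows that the erased pattern on $\mathbb F_Q^u$ has
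$$\mathrm{md}\ge(\theta\alpha-\eta/2)Q^u\tag{13}$$
with probability $1-o(1)$. The same therefore holds for the pullback of $\mathcal S$ by $\iota$, which is experiment (1).

With probability $1-o(1)$ the map $\iota$ is injective, and its image is then a uniformly random affine subspace of dimension $u$. So for some subspace $U$ of dimension $u$, a fraction $1-o(1)$ of the coset patterns satisfy (13). Lemma 4.1 gives $\mathrm{md}(\mathcal S)\ge(\theta\alpha-\eta/2-o(1))N\ge a-\eta N$, a contradiction. □

## 5. Proof of Theorem 1.1

Apply Lemma 2.1(2) to $Y=D^{\rm gen}$. Put into $\mathcal P$ the nonzero elements of $W$ and, for every admissible $\tau\le\nu-2$:

- the polynomials of Lemma 3.1;
- all nonzero minors of order $k+1$ of the matrix with rows $(1,x,\dots,x^{k-1},f_2(x))$, for $x\in D^{\rm gen}$.

For large $\nu$ these are at most $4^n$ polynomials, each of degree at most $n^3$. Let $D\subseteq\mathbb F$ be the image of $D^{\rm gen}$ under the resulting substitution.

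(1) We may assume $\eta<1$. Take $L^*$ from Theorem 4.7, applied with $\eta\theta/2$. Suppose that $L^*$ distinct polynomials of degree less than $k'$ each agree with one word on at least $k'+\eta n$ points of $D$. For large $\nu$, Lemma 2.1(2) gives such a list on $D^{\rm gen}$. Every subpattern of its agreement pattern has $\mathrm{md}<k'$.

Now substitute the points of $D^\circ\setminus D_0$ for the indeterminates in $G$. By Lemma 2.1(1) we obtain a pattern on $D^\circ$ all of whose subpatterns have $\mathrm{md}<k'$. Its sets have size at least $k'+\eta\theta N/2$, which contradicts Theorem 4.7.

(2) Use the specialized pair $(f_1,f_2)$ of Section 3. By Lemma 3.2 and the choice of $\mathcal P$, the word $f_2$ has at most $k+d$ agreements with any codeword. By (4), this is at most $(\rho+\eta_\tau/4)n$ for large $\nu$.

Each subspace $V$ of codimension $\tau$ has a coset containing at least $(n-k)Q^{-\tau}$ points of $D_0$. On that coset $\ell_1+\gamma_V\ell_2$ equals a polynomial $P$ of degree at most $d$, by Lemma 3.1. The polynomial $\Lambda_EP$ has degree less than $k$, and it agrees with $f_1+\gamma_Vf_2$ on these points and on $E$. By (4), the number of agreements is at least
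$$k-1-d+(n-k)Q^{-\tau}\ge\big(\rho+2\eta_\tau-\eta_\tau/8-o(1)\big)n\ge(\rho+\eta_\tau)n .$$
There are at least $Q^{-\tau^2}N^\tau\ge Q^{-\tau^2}n^\tau$ distinct slopes $\gamma_V$. For $\delta$ in the stated interval, $\mathrm{dist}(f_2,C)>\delta$, so all of them are CA-bad. □

Corollary 1.2 follows because, for its parameters, $\eta_\tau\ge Q^{-\tau}/4\ge2^{-23}\rho^{\tau/(\tau+1)}$.

## 6. Additive smooth domains

The domain in Theorem 1.1 is not a group. On a full subspace, list decoding up to capacity is impossible: the subspace polynomials $X^{Qd}+(\text{terms of degree}\le d)$ give unbounded lists at agreement $Qd$ [BKR10]. For a suitable subspace this is the true list threshold up to an absolute constant, while correlated agreement fails at a much larger agreement.

**Theorem 6.1** (separation on a subspace)**.** *Fix a prime power $Q>2^{10}$ and an integer $\tau\ge1$. There is a constant $L(Q,\tau)$ such that the following holds for large $\nu$. Put $n:=Q^\nu$ and $d:=Q^{-\tau-2}n$. Every finite field $\mathbb F\supseteq\mathbb F_Q$ with $q\ge n^n$ contains an $\mathbb F_Q$-subspace $D$ of size $n$ such that, for $C=\mathrm{RS}[\mathbb F,D,d+1]$:*

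1. *every list at agreement $2^{10}Qd$ has size at most $L(Q,\tau)$;*
2. *there is a pair $(f_1,f_2)$ such that $f_2$ has at most $Qd$ agreements with every codeword, while at least $Q^{-\tau^2}n^\tau$ slopes have agreement at least $Q^2d$.*

*Proof.* We first work on the generic space $W$. Suppose lists at agreement $2^{10}Qd$ are unbounded as $\nu\to\infty$. Lemma 2.2(1) gives asymptotically symmetric sublists $(c_i)$ of any fixed width $j$. Apply Lemma 4.2 with $B=W$, $m=2$, $w_i=(1,c_i)$ and $d_i=d/2$. Here $\beta\ge2^{10}Qd$, which is a fixed fraction of $N$, so Lemma 2.2(2) gives the covariance hypothesis once $j$ is large. The conclusion $\beta\le2^9Qd$ is a contradiction.

Take $(f_1,f_2)=(\ell_1,\ell_2)$. Lemma 3.1 supplies the slopes. Suppose $\ell_2$ has degree at most $d$ on a set $S$ with $|S|\ge2$. By genericity, so does an $\mathbb F_Q$-valued functional that is nonconstant on $S$. A nonconstant polynomial of degree at most $d$ takes values in $\mathbb F_Q$ at no more than $Qd$ points, so $|S|\le Qd$.

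Finally specialize by Lemma 2.1(2), with $Y=W$ and with $\mathcal P$ chosen as in Section 5. The substitution is injective and $\mathbb F_Q$-linear on $W$, so its image is a subspace of size $n$. □

## 7. Barriers and what remains

Our list bounds come from Ramsey's theorem, and we give no numerical value for them. The field-size condition $q\ge n^n$ comes from a crude union bound. However, domains of our type cannot have bounded lists up to capacity over fields of polynomial size.

**Proposition 7.1** (field-size barrier)**.** *Fix $Q$ and $A\ge1$. Let $W\subseteq\mathbb F$ be an $\mathbb F_Q$-subspace of size $N\to\infty$, and suppose $q\le N^A$. If $|D|=O(N)$ and $|D\cap W|\ge2N/Q^2$, then some Reed–Solomon codes of rate bounded away from zero on $D$ have unbounded lists at a constant distance from capacity.*

*Proof.* Take an integer $\tau>A$ and put $d:=Q^{-\tau-2}N$. For $V\subseteq W$ of codimension $\tau$, write $\Lambda_V=X^{Q^2d}+\gamma_VX^{Qd}+P_V$, with $P_V$ linearized of degree at most $d$. At least $Q^{-\tau^2}N^{\tau-A}$ subspaces share one value $\gamma_V=\gamma$. Each has a coset $a+V$ containing at least $2d$ points of $D$. On that coset, the word $X^{Q^2d}+\gamma X^{Qd}$ equals $\Lambda_V(a)-P_V$. These polynomials are distinct and have degree at most $d$. □

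For a single fixed gap this obstruction does not apply, which leaves the following question.

**Problem 7.2** (smaller fields)**.** Can one have bounded lists at a fixed radius, and $\Omega(n^\tau)$ bad slopes at a strictly smaller fixed radius, over fields of size polynomial in $n$ and for every $\tau$?

The exponent in Theorem 1.1 is of order $\log(1/\eta)$ at distance $\eta$ from capacity. It excludes every fixed power of $n$, but it does not exclude a power that depends on $\eta$.

**Problem 7.3** (a fixed gap)**.** If a family of Reed–Solomon codes has bounded lists up to capacity, is its number of bad slopes at distance $\eta$ from capacity at most $n^{O_\eta(1)}$?

**Problem 7.4** (prime fields)**.** Do bounded lists up to capacity imply $O_\eta(n)$ bad slopes for Reed–Solomon codes over prime fields, or on multiplicative subgroups?

By Theorem 1.1, a positive answer to Problem 7.4 must use something about the field or the domain beyond list size and the Reed–Solomon structure.
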